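\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\LTLf}{LTL$_f$}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\React}{\mathit{React}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dom}{\mathcal{P}}
\newcommand{\Next}{\mathop{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\open}{\mathit{open}}
\newcommand{\done}{\mathit{done}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LTLf{} Adaptive Synthesis for Multi-Tier Goals:\\
A Counterexample and a Short Proof of Two Corrected Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive strategies for multi-tier \LTLf{} goals in nondeterministic
planning domains. The main result of De Giacomo, Parretti and Zhu (2025) is that
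such strategies always exist and can be computed by solving quadratically many
games. We show that this is false as stated, already for two fluents and two
tiers. We then prove two corrected versions. The first keeps the cooperation
requirement and weakens guaranteed termination to termination in the strong
cyclic sense. The second keeps guaranteed termination and, once some tier is
enforceable, requires cooperation only for tiers that can be pursued without
ever giving up. Both have the complexity originally claimed, and both follow
from one selection rule and one ranking function. For the original notion,
existence is decidable, but it is NP-hard even for explicitly given domains and
automata of bounded size.
\end{abstract}

\section{Introduction}

An agent in a nondeterministic domain often cannot guarantee everything its
user would like. Best-effort synthesis handles this for a single objective: the
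agent enforces the objective when it can, and otherwise leaves the environment
a chance to help~\cite{ADR21,DPZ23}. When there are several ranked objectives,
the best one within reach changes as the execution unfolds~\cite{SPT06}.

De Giacomo, Parretti and Zhu~\cite{DPZ25} study this situation for
\emph{multi-tier goals}, which are chains of $n$ increasingly demanding
objectives in Linear Temporal Logic on finite traces (\LTLf). They call a
strategy \emph{adaptive} if, after every history, it (\emph{i}) enforces the
highest enforceable tier, and (\emph{ii}) makes a move that keeps open the
highest tier attainable with the environment's help without endangering that
guarantee. Their main result (Theorems 1, 4 and 5 of~\cite{DPZ25}) says that an
adaptive strategy always exists, that $O(n^2)$ games suffice to compute one,
and that the problem is 2EXPTIME-complete in the objectives and
EXPTIME-complete in the domain.

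This result cannot be proved at full strength, because \emph{adaptive
strategies need not exist} (Theorem~\ref{thm:false}). Requirement (\emph{ii})
can force the agent to wait for help forever, while requirement (\emph{i})
forces it to finish.

Our main contribution is a short proof that the result holds, with all its
complexity bounds, once either requirement is relaxed
(Theorems~\ref{thm:exists}--\ref{thm:complexity}). One may keep (\emph{ii}) and
ask only that finishing always remain possible, as in strong cyclic
planning~\cite{CPRT03}. Or one may keep (\emph{i}) and, while some tier is
enforceable, restrict (\emph{ii}) to tiers that the agent never has to give up.
Combining the two gives, for any bound $T$, a strategy that meets (\emph{i})
always and the original (\emph{ii}) during the first $T$ steps. A third
correction would be to return an adaptive strategy whenever one exists. This
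can be done, but not in time polynomial in $n$ and in the sizes of the explicit
domain and automata, unless $\mathrm{P}=\mathrm{NP}$
(Theorem~\ref{thm:original}).

The technique of~\cite{DPZ25} combines three procedures and three families of
strategies over a domain extended with error states, and its correctness is
argued informally. We keep its idea of treating tiers in pairs and choosing a
pair at run time, but use a single pruned game for each pair. Weak plans in
these games give the first correction, and strong plans give the second. The
whole existence proof consists of Lemma~\ref{lem:witness} and the three
paragraphs that prove Theorem~\ref{thm:correct}.

Several ingredients come from earlier work. Our counterexample is a planning
version of a game of Brenguier et al.~\cite[Example~9]{BPRS16}, called the
\emph{Help-me?} game in~\cite{BJPRV18}. Brenguier et al.\ already note that
their closely related \emph{worst-case cooperative optimal} strategies may fail
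to exist. They also use the device of following a cooperative path and
reverting to a winning strategy after a deviation. Optimizing among the actions
that preserve a guarantee is a familiar method~\cite{CKWW20,MHL24}, and our
first strategy resembles the safe and positively improving strategies of
Kulkarni and Fu~\cite{KF22}. Switching to a guaranteed strategy after a fixed
number of steps appears in beyond worst-case synthesis~\cite{BFRR17}. Cao et
al.~\cite{CSTZ26} achieve the analogue of (\emph{i}) alone, for objectives that
need not be nested, on the product of all the automata.

\section{Preliminaries}

\paragraph{\LTLf.}
Formulas are built from atoms with Boolean connectives, $\Next$ (next) and
$\Until$ (until), and are evaluated on finite nonempty traces. The formula
$\Next\varphi$ is false at the last position, and $\Diamond\varphi$ abbreviates
$\mathit{true}\Until\varphi$. For every $\varphi$ one can build, in doubly
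exponential time, a deterministic finite automaton (DFA) with
$2^{2^{O(|\varphi|)}}$ states that accepts exactly the traces satisfying
$\varphi$~\cite{DV13,DV15}.

\paragraph{Nondeterministic Planning Domains.}
A domain $\Dom$ has a finite set $\F$ of fluents, an initial state
$s_0\in2^\F$, and finite sets $\Act$ and $\React$ of actions and reactions.
Each state $s$ has a nonempty set of applicable actions. Each of these has a
nonempty set of possible reactions, which lead from $s$ to pairwise distinct
states. Unless stated otherwise, $\Dom$ is given compactly, and its transition
table can be built in exponential time.

A \emph{history} is a finite sequence $h=s_0(a_1,r_1,s_1)\cdots(a_t,r_t,s_t)$
that follows the transitions of $\Dom$. We write $|h|=t$, and $h_0$ for the
history with $t=0$. A history satisfies $\varphi$ if $s_0\cdots s_t$ does. The
\emph{successors} of an action $a$ at $h$ are the histories that extend $h$ by
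$a$ and one possible reaction.

\paragraph{Winning and Cooperative Strategies.}
A \emph{strategy} $\sigma$ assigns to each history a \emph{move}, which is an
applicable action or $\bot$ (stop). A \emph{play} of $\sigma$ from $h$ extends
$h$ by following $\sigma$, under arbitrary possible reactions, either forever or
until $\sigma$ stops. The histories along such plays, including $h$, are
\emph{reached} by $\sigma$ from $h$. We say that $\sigma$ \emph{wins} $\varphi$
from $h$ if all its plays from $h$ are finite and satisfy $\varphi$. It
\emph{cooperates} for $\varphi$ from $h$ if some play from $h$ is finite and
satisfies $\varphi$.\footnote{In~\cite{DPZ25}, strategies read only the
sequence of states, and a strategy evaluated at $h$ must be consistent with
$h$. Neither point matters. For a fixed strategy the states determine the
history, and the plays from $h$ do not depend on the moves prescribed before
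$h$.}

We use two further published facts. Reachability games on finite graphs can be
solved in linear time, and B\"uchi games in polynomial time, together with
winning strategies~\cite{AG11}. Deciding whether some strategy wins $\varphi$
from $h_0$ is 2EXPTIME-complete in $\varphi$ and EXPTIME-complete in the
domain~\cite{DR18}.

\section{Multi-Tier Goals}

Let $L_i$ be the set of histories that satisfy $\varphi_i$. A sequence
$\Phi=\langle\varphi_1,\dots,\varphi_n\rangle$ of \LTLf{} formulas over $\F$ is
a \emph{multi-tier goal} if $L_1\supseteq\dots\supseteq L_n$. We add a bottom
tier $\varphi_0=\mathit{true}$. Let $W_i$ be the set of histories from which
some strategy wins $\varphi_i$. Since the agent may stop at once,
$L_i\subseteq W_i$, and $W_0$ contains every history.

\begin{definition}[Witness]
For $0\le i\le j\le n$, an \emph{$(i,j)$-witness} at $h$ is a strategy that
wins $\varphi_i$ from $h$ and cooperates for $\varphi_j$ from $h$. We put
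\[
\ell(h)=\max\{i : h\in W_i\},\qquad
k(h)=\max\{j : \text{there is an $(\ell(h),j)$-witness at $h$}\}.
\]
\end{definition}

A strategy that wins $\varphi_i$ is an $(i,i)$-witness, so $k(h)$ is defined
and $k(h)\ge\ell(h)$. In the terminology of~\cite{DPZ25}, $\varphi_{\ell(h)}$
is the \emph{maximally winning} objective if $\ell(h)>0$. The objective
$\varphi_{k(h)}$ is the \emph{maximally winning-pending} one if
$k(h)>\ell(h)>0$, and the \emph{maximally pending} one if $k(h)>\ell(h)=0$.

\section{\LTLf{} Adaptive Synthesis and Its Corrections}

With the bottom tier, the three cases of Definition~4 of~\cite{DPZ25} become
two conditions, on enforcement and on cooperation.

\begin{definition}[Adaptive Strategy~\cite{DPZ25}]
A strategy $\sigma$ is \emph{adaptive} if the following hold at every history
$h$ that it reaches from $h_0$.
\begin{itemize}
\item[\textup{(E)}] If $\ell(h)>0$, then $\sigma$ wins $\varphi_{\ell(h)}$ from
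$h$.
\item[\textup{(C)}] If $k(h)>\ell(h)$, then $\sigma(h)=\eta(h)$ for some
strategy $\eta$ that cooperates for $\varphi_{k(h)}$ from $h$.
\end{itemize}
\end{definition}

The original wording asks $\eta$ to be \emph{pending}, that is, to cooperate
without winning. This is the same condition, since no tier above $\ell(h)$ can
be won from $h$.

\begin{theorem}\label{thm:false}
There are a domain with two fluents and a multi-tier goal with two objectives
for which no adaptive strategy exists.
\end{theorem}

We prove this in Section~\ref{sec:example}. Our first correction changes only
the termination demanded by (E).

\begin{definition}[Cyclically Adaptive Strategy]
A strategy $\sigma$ is \emph{cyclically adaptive} if, at every history $h$ that
it reaches from $h_0$, it satisfies \textup{(C)} and the following condition.
\begin{itemize}
\item[\textup{(E$^\circ$)}] If $\ell(h)>0$, then every history that $\sigma$
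reaches from $h$ is in $W_{\ell(h)}$, every finite play of $\sigma$ from $h$
satisfies $\varphi_{\ell(h)}$, and at least one play of $\sigma$ from $h$ is
finite.
\end{itemize}
\end{definition}

Our second correction changes only the witnesses that count in (C). It
disregards those that abandon $\varphi_j$ while it could still be pursued
without risk to $\varphi_i$.

\begin{definition}[Persistently Adaptive Strategy]
An $(i,j)$-witness $\eta$ at $h$ is \emph{persistent} if, whenever $\eta$
reaches from $h$ a history $g$ at which some $(i,j)$-witness exists, $\eta$
itself is an $(i,j)$-witness at $g$. If $\ell(h)>0$, let $k^*(h)$ be the
largest $j$ with a persistent $(\ell(h),j)$-witness at $h$. If $\ell(h)=0$, let
$k^*(h)=k(h)$. Let \textup{(C$^*$)} be \textup{(C)} with $k^*$ in place of $k$.
A strategy is \emph{persistently adaptive} if it satisfies \textup{(E)} and
\textup{(C$^*$)} at every history that it reaches from $h_0$.
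\end{definition}

Every $(i,i)$-witness is persistent, so $\ell(h)\le k^*(h)\le k(h)$. Hence (C)
implies (C$^*$). Also, (E) implies (E$^\circ$). An adaptive strategy therefore
meets both corrected definitions.

\begin{theorem}\label{thm:exists}
Every multi-tier goal in every domain has a cyclically adaptive strategy and a
persistently adaptive strategy. For any $T\in\mathbb N$, the latter can be
chosen to satisfy \textup{(C)} at all histories $h$ with $|h|<T$.
\end{theorem}

This will follow from the correctness of the technique in
Section~\ref{sec:technique}.

\section{Illustration Example}\label{sec:example}

A courier must leave a parcel at a house, preferably while the door is open.
The fluents are $\open$ and $\done$, both initially false. Two actions are
always applicable. The action \emph{ring} has reactions \emph{yes} and
\emph{no}, which set $\open$ to true and to false, respectively. The action
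\emph{drop} has a single reaction, which sets $\done$ to true. Nothing else
changes. The objectives are
\[
\varphi_1=\Diamond\done,\qquad
\varphi_2=(\neg\done)\Until(\done\wedge\open).
\]
Thus $\varphi_2$ says that the door is open at the first drop, and it implies
$\varphi_1$.

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Let $g_t$ be the history of $t$ rings, all answered \emph{no}. From $g_t$,
dropping and then stopping wins $\varphi_1$. No strategy wins $\varphi_2$,
because every later answer may be \emph{no}. So $\ell(g_t)=1$. The strategy
that rings $t+1$ times in total, drops and stops is a $(1,2)$-witness at $g_t$,
because the last answer may be \emph{yes}. So $k(g_t)=2$.

A strategy that stops or drops at $g_t$ does not cooperate for $\varphi_2$ from
$g_t$. By (C), an adaptive strategy that reaches $g_t$ must therefore ring, and
so it also reaches $g_{t+1}$. Since $g_0=h_0$, it has an infinite play from
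$h_0$. This contradicts (E).
\end{proof}

The example does not depend on fine points of the definitions. The witnesses
win $\varphi_1$ from $h_0$ as well as from $g_t$. Moreover, $\done$ never holds
on the infinite play, so it would not help to accept infinite plays with a
satisfying prefix, as is done in~\cite{DPZ23}.

Each correction allows a natural behavior. A cyclically adaptive courier rings
until the door opens. A persistently adaptive courier may ring up to $T$ times
and then leave the parcel.

\section{Building Blocks}

Fix $0\le i\le j\le n$. An action is \emph{$i$-safe} at $h$ if all its
successors are in $W_i$. A strategy that wins $\varphi_i$ from $h$ also wins it
from every history it reaches, so from $h$ on it plays only $i$-safe actions.

Let $C_{ij}$ be the least set of histories that contains $L_j$, and contains $h$
whenever some $i$-safe action at $h$ has a successor in $C_{ij}$. For fixed $i$,
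these sets shrink as $j$ grows.

\begin{definition}[Pruned Game]
In the game $G_{ij}$, the \emph{options} at $h$ are the $i$-safe actions that
have a successor in $C_{ij}$. The \emph{outcomes} of an option are its
successors in $C_{ij}$. For $Q\in\{\exists,\forall\}$, let $X^Q_0=L_j$ and
\begin{align*}
X^\exists_{t+1}&=X^\exists_t\cup
 \{h:\text{some option at $h$ has an outcome in }X^\exists_t\},\\
X^\forall_{t+1}&=X^\forall_t\cup
 \{h:\text{some option at $h$ has all its outcomes in }X^\forall_t\}.
\end{align*}
The \emph{distance} $d^Q_{ij}(h)$ is the least $t$ with $h\in X^Q_t$, or
$\infty$ if there is none. If it is $0$, let $m^Q_{ij}(h)=\bot$. If it is a
positive integer $t$, let $m^Q_{ij}(h)$ be the first option, in a fixed order of
$\Act$, that puts $h$ into $X^Q_t$.
\end{definition}

Thus $m^\exists_{ij}$ is a weak plan for reaching $L_j$ in $G_{ij}$, and
$m^\forall_{ij}$ is a strong plan. By definition, $d^\exists_{ij}(h)$ is finite
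exactly when $h\in C_{ij}$.

\begin{lemma}\label{lem:witness}
\textup{(a)} There is an $(i,j)$-witness at $h$ iff $d^\exists_{ij}(h)<\infty$.
\textup{(b)} There is a persistent $(i,j)$-witness at $h$ iff
$d^\forall_{ij}(h)<\infty$.
\textup{(c)} If $d^Q_{ij}(h)<\infty$, then $m^Q_{ij}(h)$ is the first move of an
$(i,j)$-witness at $h$.
\end{lemma}

\begin{proof}
Suppose $d^Q_{ij}(h)<\infty$. Define $\eta$ from $h$ in two phases. It plays
$m^Q_{ij}$ as long as $d^Q_{ij}$ has decreased at every step. After the first
step without a decrease, it follows a strategy that wins $\varphi_i$. Such a
strategy exists because options are $i$-safe. The first phase is finite and
stops only in $L_j\subseteq L_i$, so $\eta$ wins $\varphi_i$. Each action of the
first phase has an outcome of smaller distance, so $\eta$ cooperates for
$\varphi_j$ from every history of that phase. Hence $\eta$ is a witness at all
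these histories, including $h$. This proves (c) and one direction of (a).

Conversely, a witness at $h$ has a play that ends in $L_j$ and uses only
$i$-safe actions from $h$ on. Every history of this play from $h$ on is in
$C_{ij}$. This completes (a). It also shows that, if $h\notin L_j$, the first
move of any witness at $h$ is an option.

For (b), take $Q=\forall$ in the construction of $\eta$. All outcomes of a
first-phase action have smaller distance, so the second phase starts outside
$C_{ij}$. It uses only $i$-safe actions, so it never enters $C_{ij}$. By (a), no
witness exists during that phase, and so $\eta$ is persistent.

Finally, let $\zeta$ be a persistent witness at $h$. Suppose it reaches some
$g\in C_{ij}$ with $d^\forall_{ij}(g)=\infty$. Then $g\notin L_j$, and $\zeta$
is a witness at $g$ by (a) and persistence, so $\zeta(g)$ is an option. This
option has finitely many outcomes, so one of them again has infinite distance.
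If $d^\forall_{ij}(h)=\infty$, repeating this step from $g=h$ gives an infinite
play, although $\zeta$ wins $\varphi_i$. So $d^\forall_{ij}(h)<\infty$.
\end{proof}

The lemma also locates the error in~\cite{DPZ25}. The fixpoint of their
Algorithm~2 adds a state when some action has a reaction that moves closer to
$\varphi_j$, and each of its other reactions either does so too or makes
$\varphi_j$ unsatisfiable while keeping $\varphi_i$ enforceable. By induction on
the stages, each history accepted in this way has finite $d^\forall_{ij}$. The
fixpoint thus detects only persistent witnesses, whereas it is claimed to detect
all witnesses. The courier has a $(1,2)$-witness at $h_0$, but no persistent
one.

To compute the distances, fix a DFA with at most $D$ states for each
$\varphi_i$, and let $N=2^{|\F|}D^2$.

\begin{lemma}\label{lem:tables}
Let $s$ be the last state of $h$, and let $q_i$ be the state of the $i$-th DFA
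after reading the states of $h$. Membership of $h$ in $W_i$ depends only on
$(s,q_i)$, and $d^Q_{ij}(h)$ and $m^Q_{ij}(h)$ depend only on $(s,q_i,q_j)$.
Given the DFAs and the transition table of $\Dom$, each can be tabulated in time
$O(N\,|\Act|\,|\React|)$. All finite distances are less than $N$.
\end{lemma}

\begin{proof}
To win $\varphi_i$ is to force a visit to a pair $(s,q_i)$ with $q_i$ accepting,
and to stop there. So $W_i$ is the winning region of a reachability game on
pairs. The definitions of $C_{ij}$ and $X^Q_t$ refer only to transitions, $W_i$
and $L_j$, so by induction they can be evaluated on the at most $N$ triples. A
backward breadth-first search gives $C_{ij}$ and $d^\exists_{ij}$. The sets
$X^\forall_t$ are the stages of the usual linear-time solution of the
reachability game $G_{ij}$. One more pass gives the moves. Each stage before
stabilization adds a triple, which gives the bound on distances.
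\end{proof}

\section{Synthesis Technique}\label{sec:technique}

Algorithm~\ref{alg:main} applies the same rule at every history. It finds the
highest enforceable tier $i$, finds the highest tier $j$ at finite distance in
$G_{ij}$, and makes one move towards it.

\begin{algorithm}[ht]
\caption{\textsc{Synth}$(\Dom,\Phi,Q)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Domain $\Dom$, multi-tier goal $\Phi$, mode $Q\in\{\exists,\forall\}$
\ENSURE Strategy $\sigma^Q$
\STATE Tabulate $W_i$, and the distances and moves of $G_{ij}$, for all
$0\le i\le j\le n$
\STATE \textbf{Return} the strategy that, at history $h$, does the following:
\STATE \quad $i:=\ell(h)$
\STATE \quad $R:=Q$ if $i>0$, and $R:=\exists$ if $i=0$
\STATE \quad $j:=\max\{j'\ge i: d^R_{ij'}(h)<\infty\}$
\STATE \quad play $m^R_{ij}(h)$
\end{algorithmic}
\end{algorithm}

For $T\in\mathbb N$, let $\sigma_T(h)=\sigma^\exists(h)$ if $|h|<T$, and
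$\sigma_T(h)=\sigma^\forall(h)$ otherwise. The next theorem implies
Theorem~\ref{thm:exists}.

\begin{theorem}\label{thm:correct}
At every history $h$, the strategy $\sigma^\exists$ satisfies
\textup{(E$^\circ$)} and \textup{(C)}, and the strategies $\sigma^\forall$ and
$\sigma_T$ satisfy \textup{(E)} and \textup{(C$^*$)}. If $|h|<T$, then
$\sigma_T$ also satisfies \textup{(C)}.
\end{theorem}

\begin{proof}
\emph{Cooperation.} By Lemma~\ref{lem:witness}, the tier $j$ selected at $h$ is
$k(h)$ for $\sigma^\exists$ and $k^*(h)$ for $\sigma^\forall$, and the move
played is the first move of an $(\ell(h),j)$-witness. Since (C) implies (C$^*$),
this gives all the claims about these two conditions.

\emph{Safety.} That witness wins $\varphi_{\ell(h)}$. So the move is either an
$\ell(h)$-safe action, or $\bot$ with $h\in L_{\ell(h)}$. Hence, for all three
strategies, $\ell$ never decreases along a play, and every finite play from $h$
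satisfies $\varphi_{\ell(h)}$.

\emph{Termination.} Let $i=\ell(h)>0$, let $j$ be the tier that $\sigma^Q$
selects at $h$, and put
\[
\mu(h)=\bigl(\,n-i,\;k(h),\;n-j,\;d^Q_{ij}(h)\,\bigr)\in\mathbb N^4,
\]
ordered lexicographically. Suppose that $\sigma^Q(h)$ is an action. If
$Q=\forall$, let $h'$ be any of its successors. If $Q=\exists$, let $h'$ be a
successor with smaller $d^\exists_{ij}$. We check that $\mu(h')<\mu(h)$.
\begin{enumerate}
\item By safety, $\ell(h')\ge i$. If the inequality is strict, we are done.
\item Otherwise $h'\in C_{i,k(h')}$ by Lemma~\ref{lem:witness}(a). The action is
$i$-safe, so $h\in C_{i,k(h')}$, and hence $k(h')\le k(h)$. If this inequality
is strict, we are done.
\item Otherwise $k(h')=k(h)\ge j$, so $h'\in C_{ij}$ is an outcome of the option
played. In both modes it follows that $d^Q_{ij}(h')<d^Q_{ij}(h)$. In particular,
the tier selected at $h'$ is at least $j$. If it is larger than $j$, the third
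component of $\mu$ decreases. If it equals $j$, the fourth does.
\end{enumerate}
The lexicographic order on $\mathbb N^4$ is well-founded. So every play of
$\sigma^\forall$ from $h$ is finite, and some play of $\sigma^\exists$ from $h$
is finite. A play of $\sigma_T$ from $h$ either stops before length $T$ or
continues as a play of $\sigma^\forall$ from a history with $\ell>0$, so it is
finite too. Together with safety, this gives (E) and (E$^\circ$).
\end{proof}

We note two consequences for $\sigma^\exists$. First, $\mu$ takes at most
$M=(n+1)^3N$ values. Suppose that, after every history, each possible reaction
has probability at least $\varepsilon>0$. Then, from any history with $\ell>0$,
the strategy stops within $M$ steps with probability at least $\varepsilon^M$.
From such a history $h$ it therefore stops and satisfies $\varphi_{\ell(h)}$
with probability one. This is a guarantee under stochastic fairness in the sense
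of~\cite{ADR20}.

Second, the original claim is true for problems with a bounded horizon. Suppose
that, for some $T$, extending a history of length $T$ never changes the truth
value of any $\varphi_i$. At histories of length at least $T$ we then have
$k=\ell$, and both modes stop. So $\sigma^\exists=\sigma_T$, and this strategy
is adaptive.

We now show that both corrections have the complexity claimed in~\cite{DPZ25}.
Since a solution always exists, the lower bounds concern computing its moves.

\begin{theorem}\label{thm:complexity}
Synthesis of cyclically adaptive strategies, and synthesis of persistently
adaptive strategies, are each:
\begin{itemize}
\item 2EXPTIME-complete in the size of the objectives;
\item EXPTIME-complete in the size of the domain;
\item solvable in time quadratic in $n$, namely
$O(n^2N\,|\Act|\,|\React|)$ once the DFAs and the transition table are built.
\end{itemize}
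The lower bounds hold for $n=2$ and for computing just the first move.
\end{theorem}

\begin{proof}
Line~1 builds $O(n^2)$ tables, so the upper bounds follow from
Lemma~\ref{lem:tables} with $D=2^{2^{O(\max_i|\varphi_i|)}}$. The strategy is
executed by running the DFAs side by side, with $O(n)$ table lookups per step.

For the lower bounds, take a domain $\Dom$ and a formula $\varphi$. Using one new
fluent, add a new initial state whose only action leads deterministically to
$s_0$. Let $\varphi_1=\neg\Next\neg\varphi$ and $\varphi_2=\Next\varphi$. The new
initial history satisfies $\varphi_1$ but not $\varphi_2$. On longer histories,
both formulas say that the part in $\Dom$ satisfies $\varphi$. If $\varphi$ can
be won in $\Dom$, then $\ell(h_0)=2$, and stopping violates (E$^\circ$).
Otherwise $\ell(h_0)=1$, and acting leaves $W_1$, which also violates
(E$^\circ$). Strategies of both kinds satisfy (E$^\circ$). Their first move thus
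decides whether $\varphi$ can be won in $\Dom$, and the bounds follow
from~\cite{DR18}.
\end{proof}

We close with what remains possible under the original definition. The results
above do not depend on this.

\begin{theorem}\label{thm:original}
\textup{(a)} Given the DFAs and the transition table, one can decide whether an
adaptive strategy exists, and compute one if so, in time polynomial in $n$ and
$2^{|\F|}D^n|\Act|\,|\React|$.
\textup{(b)} When $n$ is part of the input, the decision problem is NP-hard, even
if the domain is given by its transition table and each objective comes with a
DFA of at most $24$ states.
\end{theorem}

\begin{proof}
(a) Call a move \emph{permitted} at $h$ if it meets two conditions. First, it is
an $\ell(h)$-safe action, or it is $\bot$ and $h\in L_{\ell(h)}$. Second, if
$k(h)>\ell(h)$, it is an action with a successor that lies in, or can be extended
into, $L_{k(h)}$. The second condition restates (C). The first follows from (E),
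and it yields the safety property in the proof of Theorem~\ref{thm:correct}. So a
strategy is adaptive iff, from $h_0$, it makes only permitted moves and $\ell=0$
holds throughout each of its infinite plays.

By Lemmas~\ref{lem:witness} and~\ref{lem:tables} and graph search, the permitted
moves can be tabulated on the product of the domain with all $n$ DFAs. Every
history has one, namely $\sigma^\exists(h)$. Keep only these moves, and let
$\bot$ lead to an absorbing sink. Since $\ell$ cannot decrease, the remaining
requirement is to visit infinitely often the sink or a state with $\ell=0$. This
is a B\"uchi game.

(b) Take a CNF formula with variables $x_1,\dots,x_v$ and clauses
$K_1,\dots,K_c$. In its first $v$ steps, the agent chooses the values of the
variables in order. These steps are deterministic, and the state records only
the step number and the latest value. In the next step, the environment selects
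an index $e\in\{1,\dots,c\}$, which stays in the state. The courier domain of
Section~\ref{sec:example} then starts, with $\open$ and $\done$ false until that
point. This needs $O(\log(v+c))$ fluents, with self-loops at unused valuations,
so the transition table has polynomial size.

Let the propositional formula $\mathit{lit}_e$ say that the value just chosen
satisfies $K_e$, and let $\mathit{sel}_{\ge e}$ say that an index at least $e$
has been selected. Let $\psi=(\neg\done)\Until(\done\wedge\open)$. For
$1\le e\le c$, define
\[
\varphi_{2e-1}=\Diamond(\done\wedge\mathit{sel}_{\ge e}),\qquad
\varphi_{2e}=\varphi_{2e+1}\vee
 \bigl(\varphi_{2e-1}\wedge(\Diamond\mathit{lit}_e\vee\psi)\bigr),
\]
where $\varphi_{2c+1}$ stands for $\mathit{false}$. These $2c$ objectives are
nested. Each is a Boolean combination of $\psi$ and at most three formulas
$\Diamond p$ with $p$ propositional, so it has a DFA with at most $3\cdot2^3$
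states. No objective holds before the first drop. If $e$ is selected, the highest
tier satisfied after the first drop is $2e$ when the assignment satisfies $K_e$
or $\psi$ holds, and $2e-1$ otherwise.

Suppose the formula is satisfiable. Let $\sigma$ play a satisfying assignment,
proceed to the selection, drop and stop. Before the selection, $\sigma$ wins
$\varphi_2$ and cooperates for the top tier. No tier above $2$ can be won at that
point, because $e=1$ may be selected. After $e$ is selected, $\sigma$ wins
$\varphi_{2e}$, and no higher tier is satisfiable. So $\sigma$ is adaptive.

Conversely, an adaptive strategy wins $\varphi_1$ from $h_0$, so it completes an
assignment and proceeds to the selection. If the assignment falsifies some $K_e$,
then the proof of Theorem~\ref{thm:false} applies after the selection of $e$,
with tiers $2e-1$ and $2e$, and gives a contradiction. So the assignment
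satisfies the formula.
\end{proof}

In this reduction, the first $v$ moves of any adaptive strategy form a satisfying
assignment. Hence, unless $\mathrm P=\mathrm{NP}$, the moves of an adaptive
strategy cannot be computed in time polynomial in $n$, $D$, the size of the
transition table and the length of the history, even when such a strategy is
promised to exist.

\section{Conclusion and Future Work}

Adaptive strategies as defined in~\cite{DPZ25} need not exist, because an agent
cannot both wait indefinitely for help and be sure to finish. Relaxing either
demand restores existence with the claimed complexity, and one rule and one
ranking function cover both cases. We leave open the exact complexity of the
problem in Theorem~\ref{thm:original}(b), which lies between NP-hardness and
EXPTIME. It would also be useful to know whether fewer than quadratically many
games suffice for the corrected notions.

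\end{document}
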